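# MAXIMIZING TRAVELING SALESMAN PROBLEM FOR TOEPLITZ MATRICES: A LINEAR-TIME APPROXIMATION SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximizing traveling salesman problem (MTSP) when $n$ cities are equally spaced on a line, or fill a rectangular grid of fixed dimension, and the weight of an arc is an arbitrary non-negative function of its displacement. Symmetry, monotonicity and the triangle inequality are not assumed. For every fixed $\varepsilon>0$ we give a deterministic algorithm that reads the table of this function and finds a tour with relative error at most $\varepsilon$ in $O(n)$ operations. The hidden constant is triply exponential in $O(\varepsilon^{-1}\log\varepsilon^{-1})$. We also prove that the MTSP for the sum of a symmetric Toeplitz matrix and a symmetric tridiagonal matrix has no polynomial approximation scheme, unless all problems in NP can be solved in quasi-polynomial time.

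## 1. Introduction

In the maximizing traveling salesman problem (MTSP) one looks for a heaviest tour through $n$ cities, the weights being given by a non-negative matrix $W=[w_{xy}]$. Blokh and Gutin [5] solved it in $O(n)$ time for the class $M(n)$ of non-negative matrices with $w_{ij}=0$ whenever $|i-j|\ne1$. They also solved it approximately when the entries with $|i-j|=1$ are at least three times as large as all the others.

Their motivating example is a row of equally spaced cities along a road, with the highest profit for a move between neighbours. We keep the road, but allow the profit to be any function of the length and direction of the move. This leads to two classes of matrices.

* A matrix belongs to $T_D(n)$ if its cities are the $n$ points of a grid $\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_D\}$ and $w_{xy}=t(y-x)$ for some function $t\ge0$. Thus $T_1(n)$ consists of all non-negative Toeplitz matrices.
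* A matrix belongs to $TM(n)$ if it is the sum of a symmetric matrix from $T_1(n)$ with entries $0,1$ and a symmetric matrix from $M(n)$ with entries $0,3$.

Our main result, Theorem 5, is an $O(n)$-algorithm with relative error at most $\varepsilon$ for $T_D(n)$, for any fixed $D$ and $\varepsilon>0$. The constant grows very fast as $\varepsilon\to0$, so the interest of the algorithm is theoretical. Theorem 7 says that $TM(n)$ admits no polynomial approximation scheme unless NP has quasi-polynomial algorithms. Under this assumption, therefore, no scheme covers sums of Toeplitz matrices and matrices from $M(n)$, although each summand alone has a linear-time one.

For arbitrary matrices, the MTSP has no polynomial approximation scheme unless P = NP [21]. Known algorithms guarantee the fractions $2/3$ [16] and $7/10$ [19] of the optimum, and $4/5$ in the symmetric case [8]. We know of no better earlier guarantee for the class of all Toeplitz matrices. Arbitrarily small error can be achieved for Euclidean and other normed spaces of fixed dimension [23, 3], and for metrics of fixed doubling dimension [24]. Those results concern distances and do not apply to an arbitrary function $t$.

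The closest earlier result concerns circulant matrices. For these, Bach, Luby and Goldwasser found an optimal Hamiltonian path in polynomial time (see [13]), which gives relative error $1/n$. Their result depends on cyclic symmetry, which a road with two ends lacks. Hamiltonicity of Toeplitz graphs has been studied for particular sets of diagonals (cf. [6, 18]). The usual comparison with an optimal assignment cannot give our result: if $n\geq4$ is even, $t(\pm n/2)=1$ and $t=0$ elsewhere, then the best assignment is twice as heavy as the best tour.

The main step is Lemma 2. It shows that, up to a small additive error, a bounded number of diagonals suffices, and that they can be chosen greedily. To prove it, we split the cities into small pieces, copy an independently shifted optimal solution into each piece, and reconnect the loose ends.

## 2. Notation and Definitions

We write $[m]=\{1,\dots,m\}$. An *arc* is an ordered pair $(x,y)$ of distinct cities. It has *tail* $x$, *head* $y$, *displacement* $y-x$ and *weight* $w_{xy}$. A *tour* is a directed cycle through all the cities, and $\mathrm{opt}$ is the largest weight of a tour. A tour of weight $w$ has *relative error* at most $\varepsilon$ if $w\ge(1-\varepsilon)\,\mathrm{opt}$.

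A *packing* is a set of arcs forming vertex-disjoint directed paths. Every packing extends to a tour of at least the same weight. For a set $X$ of cities, $\mu(X)$ is the largest weight of a packing in $X$, and $w_{\max}(X)$ is the largest weight of an arc in $X$ (zero if there is none).

For a finite set $S\subset\mathbb Z^D$ and an integer $\rho\ge0$, put
$$\langle S\rangle_\rho=\Big\{\sum_{s\in S}a_s s:\ a_s\in\mathbb Z,\ |a_s|\le\rho\Big\}.$$
This set is symmetric and has at most $(2\rho+1)^{|S|}$ elements. Moreover, $\langle S\rangle_\rho+\langle S\rangle_{\rho'}=\langle S\rangle_{\rho+\rho'}$. A *box* is a product of intervals of integers.

A matrix from $T_D(n)$ is given by $n_1,\dots,n_D$ and the table of $t$, which has fewer than $2^Dn$ entries. An *operation* is an addition or comparison of weights, or an elementary step on indices. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $D$ in Section 3 and are absolute in Section 4.

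## 3. Matrices from $T_D(n)$

Fix $W\in T_D(n)$ with set of cities $V$. The first lemma is the standard ball-growing argument (cf. [2]).

**Lemma 1.** *Let $k,R,\rho$ be positive integers with $(1+1/k)^R>(2R\rho+1)^{|S|}$. Then every $X\subseteq V$ can be partitioned into a set $Z$ with $|Z|\le|X|/k$ and a number of pieces, so that $y-x\in\langle S\rangle_{2R\rho}$ for $x,y$ in the same piece, and $y-x\notin\langle S\rangle_\rho$ for $x,y$ in different pieces.*

**Proof:** Let $U$ be the set of cities not yet assigned. Take $x\in U$ and put $U_j=U\cap(x+\langle S\rangle_{j\rho})$. As $|U_0|=1$ and $|U_R|<(1+1/k)^R$, some $j<R$ satisfies $|U_{j+1}|\le(1+1/k)|U_j|$. Make $U_j$ a piece, add $U_{j+1}\setminus U_j$ to $Z$, and repeat. □

In the next two statements, $k\ge4$ is an integer and $X\subseteq V$ is a union of at most $2^D$ translates of a box with $m_1\times\dots\times m_D$ points. We first describe how the diagonals are chosen. Put
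$$s_i=\lceil m_i/k\rceil,\qquad c_i=\lceil s_i/k\rceil,\qquad \Sigma=\prod_{i=1}^D\{0,\dots,s_i-1\}.$$
Divide $\mathbb Z^D$ into a grid of *cells* with $c_1\times\dots\times c_D$ points each. Both $X$ and $X-X$ meet $O(k^{2D})$ cells. A *bucket* is a non-empty intersection of $(X-X)\setminus\{0\}$ with a cell.

Let $K=k^{4D+4}$, and let $r=k^{O(1)}$ be $kK$ times the number of buckets. Choose a positive integer $R=k^{O(1)}$ with
$$(1+1/k)^R>\big(2R(3R)^k+1\big)^r,$$
and put $\rho_j=(3R)^j$.

Starting with $S_0=\emptyset$, perform rounds $j=0,\dots,k-1$. In round $j$ treat every bucket as follows. Repeatedly select a displacement $d$ of the bucket with largest $t(d)$, subject to $d-d'\notin\langle S_j\rangle_{2R\rho_j}$ for all $d'$ already selected from this bucket in this round. Stop after $K$ selections, or when no displacement is eligible. Let $S_{j+1}$ consist of $S_j$ and all displacements selected in round $j$.

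Put $H_j=\langle S_j\rangle_{\rho_j}$, so that $H_0\subseteq\dots\subseteq H_k$. Since $|S_j|\le r$, Lemma 1 applies to $S_j,\rho_j$ for every $j\le k$. A displacement that becomes ineligible in round $j$ lies in $\langle S_{j+1}\rangle_{2R\rho_j+1}\subseteq H_{j+1}$. This gives the following property.

(P) *If a bucket contains $d\notin H_{j+1}$, then in round $j$ exactly $K$ displacements $d_1,\dots,d_K$ are selected from it. They satisfy $t(d_l)\ge t(d)$, and $d_l-d_{l'}\notin\langle S_j\rangle_{2R\rho_j}$ for $l\ne l'$.*

**Lemma 2.** *There is a packing in $X$ whose displacements all lie in $H_k$ and whose weight is at least $\mu(X)-O(|X|\,w_{\max}(X)/k)$.*

**Proof:** Take a heaviest packing in $X$. We first delete $O(|X|/k)$ of its arcs, in four steps.

1. Delete every $k$-th arc of each path. The *level* of a city is its position, between $1$ and $k$, on the resulting path. Isolated cities have level $1$. Later deletions do not change the levels.
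2. Delete the arcs having an end $u$ with $u+\Sigma\not\subseteq X$. There are $O(|X|/k)$ such cities, because $s_i-1<m_i/k$.
3. Choose $j<k$ such that at most $|X|/k$ arcs have displacement in $H_{j+1}\setminus H_j$, and delete these arcs. Call a remaining arc *rigid* if its displacement is in $H_j$, and *loose* otherwise.
4. The *type* of a loose arc consists of the cell of its tail, the level of its tail and the bucket of its displacement. There are $O(k^{4D+1})$ types. Delete the arcs of every type that has fewer than $k^2|\Sigma|/K$ arcs. As $|\Sigma|\le|X|$, this removes $O(|X|/k)$ arcs.

Let $P$ be the packing that remains. Apply Lemma 1 to $X,S_j,\rho_j$, and regard each city of $Z$ as a further piece. For each piece $Q$ choose $\sigma_Q\in\Sigma$ uniformly and independently, and put $\pi(x)=x-\sigma_Q$ for $x\in Q$. We build a random set of arcs $P'$ in which $x$ takes over the role that $\pi(x)$ has in $P$.

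*Rigid arcs.* Put $(x,y)$ into $P'$ if $x,y$ are in the same piece and $(\pi(x),\pi(y))$ is a rigid arc. Fix $\sigma\in\Sigma$. For all but $2|Z|$ rigid arcs $(u,v)$, the cities $u+\sigma$ and $v+\sigma$ avoid $Z$, and hence lie in the same piece. That piece receives the shift $\sigma$ with probability $1/|\Sigma|$. Summing over $\sigma$, we see that the expected weight obtained is at least the weight of the rigid arcs minus $2|X|w_{\max}(X)/k$.

*Loose arcs.* Fix a type with $N>0$ arcs in $P$, and put $p=N/|\Sigma|$. By step 4, $Kp\ge k^2$. Let $d_1,\dots,d_K$ be the displacements given by (P) for the bucket of this type. Let $u_0$ be the tail of one of its arcs, and put
$$I=\{u_0+\sigma:\ 2(c_i-1)\le\sigma_i\le s_i-1-2(c_i-1)\ \text{ for all } i\}.$$
Then $|I|\ge(1-4D/k)|\Sigma|$. For every $x\in I$, every $l$ and every arc $(u,v)$ of the type,
$$x-u\in\Sigma\qquad\text{and}\qquad x+d_l-v\in\Sigma. \tag{1}$$
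Indeed, $u$ and $u_0$ share a cell, and so do $v-u$ and $d_l$. By step 2, $x$ and $x+d_l$ belong to $X$.

Form a bipartite graph as follows. A city $x\in X$ gives a left vertex if $\pi(x)$ is the tail of an arc of our type, and a right vertex if $\pi(x)$ is the head of one. Each side has $N$ vertices in expectation. Join a left vertex $x\in I$ to a right vertex $x+d_l$ if they lie in different pieces.

Let $x\in I$. By (1), $x$ is a left vertex with probability exactly $p$, and $x+d_l$ is a right vertex with probability exactly $p$. By (P), the cities $x+d_1,\dots,x+d_K$ lie in distinct pieces, at most one of which contains $x$. So the expected number of edges is at least $|I|(K-1)p^2$.

For any $y$, those of the points $y-d_l$ that belong to $I$ also lie in distinct pieces. Hence, given that a city is a left (or right) vertex, its degree is a sum of at most $K$ independent indicators of mean $p$. The variance of this sum is at most $Kp$, so its expected excess over $Kp$ is at most $\sqrt{Kp}$. We can therefore reduce all degrees to at most $\lceil Kp\rceil$ by deleting at most $2N\sqrt{Kp}$ edges in expectation.

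By König's edge colouring theorem, a largest matching of the graph has expected size at least
$$\frac{(1-4D/k)(K-1)pN-2N\sqrt{Kp}}{Kp+1}\ \ge\ \big(1-O(1/k)\big)N.$$
Add the arcs $(x,x+d_l)$ of this matching to $P'$. By (P), each of them is at least as heavy as every arc of the type. Do this for all types.

A point $\pi(x)$ is the tail of at most one arc of $P$, so $x$ is the tail of at most one arc of $P'$. The same holds for heads. For every $(x,y)\in P'$, the level of $\pi(y)$ exceeds that of $\pi(x)$ by one, so $P'$ has no cycle. Thus $P'$ is always a packing. Its displacements lie in $H_j\cup S_{j+1}\subseteq H_k$, and its expected weight satisfies the required bound. □

**Theorem 3.** *A packing in $X$ of weight at least $\mu(X)-O(|X|\,w_{\max}(X)/k)$ can be found deterministically in $2^{2^{k^{O(1)}}}|X|$ operations.*

**Proof:** Compute $S_k$ and apply Lemma 1 to $X,S_k,\rho_k$. In every piece find a heaviest packing by exhaustive search, and output the union. At most $2|X|/k$ arcs of the packing of Lemma 2 meet $Z$, and each of its other arcs lies inside a piece. This proves the bound on the weight.

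Every set $\langle S_j\rangle_\rho$ that is used can be listed in $2^{k^{O(1)}}$ operations, and every piece has at most $2^{k^{O(1)}}$ cities. The selection makes $kK$ passes over $X-X$, which has $O(|X|)$ elements. The bound on the number of operations follows. □

Theorem 3 does not yet bound the relative error, since almost all of the optimum may come from a few long arcs. We therefore separate the cities according to their distance from the boundary, using the shifting method of [14].

**Lemma 4.** *For every integer $q\ge2$ one can construct in $O(qn)$ operations $q$ partitions of $V$, each part being a union of at most $2^D$ translates of a box, such that*

*(i) every partition satisfies $\sum_X|X|\,w_{\max}(X)\le O(q^{qD})\,\mu(V)$;*

*(ii) some partition satisfies $\sum_X\mu(X)\ge(1-O(1/q))\,\mu(V)$.*

*Here $X$ runs over the parts.*

**Proof:** For a city $x$ put $a_i(x)=\min\{x_i,\,n_i+1-x_i\}$. For $o=0,\dots,q-1$, the $o$-th partition groups the cities according to the $D$ numbers
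$$\big\lfloor(\lfloor\log_q a_i(x)\rfloor+o)/q\big\rfloor,\qquad i\in[D].$$
Each part is a product of $D$ sets, and each of these sets is an interval or a union of two intervals of equal length. So the parts have the required form.

For a displacement $d$ put $b_i(d)=n_i-|d_i|$. The arcs $(x,y)$ with displacement $d$ correspond bijectively to the choices of numbers $j_i=\min\{x_i,y_i\}\in[b_i(d)]$. Both ends $z$ of such an arc satisfy
$$\min\{j_i,\ b_i(d)+1-j_i\}\le a_i(z)\le b_i(d). \tag{2}$$
For $\lambda>0$, let $U_\lambda$ be the union of the boxes $[b_1(d)]\times\dots\times[b_D(d)]$ over all displacements $d\neq0$ with $t(d)\ge\lambda$. We claim that
$$\int_0^\infty|U_\lambda|\,d\lambda=O(\mu(V)). \tag{3}$$

Among the displacements with $t(d)\ge\lambda$, choose one representative for each value of the vector $(\lfloor\log_2b_i(d)\rfloor)_{i}$. Let $B$ be the sum of $\prod_ib_i(d)$ over the representatives. Then $|U_\lambda|\le2^DB$. Call an arc *central* if its displacement $d$ is a representative and both its ends satisfy $a_i>b_i(d)/4$ for all $i$. By (2) there are at least $2^{-D}B$ central arcs. A city $z$ meets at most $2\cdot3^D$ of them, since $a_i(z)\le b_i(d)<4a_i(z)$.

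Now choose disjoint arcs of $V$ greedily, in order of decreasing weight. Every central arc meets a chosen arc of weight at least $\lambda$. So $\Omega(|U_\lambda|)$ chosen arcs have weight at least $\lambda$. The chosen arcs form a packing that does not depend on $\lambda$, and integration gives (3).

(i) Suppose that a part $X$ contains an arc of weight at least $\lambda$, with displacement $d$. By (2) and the definition of the parts, $a_i(z)\le q^qb_i(d)$ for all $z\in X$. Hence $(\lceil a_i(z)/q^q\rceil)_i\in U_\lambda$. So the parts with $w_{\max}(X)\ge\lambda$ contain at most $2^Dq^{qD}|U_\lambda|$ cities in total. Integrate and use (3).

(ii) Take a heaviest packing in $V$. Call one of its arcs *unbalanced* if its ends $x,y$, in some order, satisfy $qa_i(x)\le a_i(y)$ for some $i$. Suppose that such an arc has weight at least $\lambda$. By (2), multiplying the $i$-th coordinate of $(a_1(x),\dots,a_D(x))$ by $q$ gives a point of $U_\lambda$. The set $U_\lambda$ is closed under decreasing coordinates within the positive integers, so at most $|U_\lambda|/q$ vectors have this property.

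Hence $O(|U_\lambda|/q)$ unbalanced arcs have weight at least $\lambda$. By (3), the unbalanced arcs have total weight $O(\mu(V)/q)$. At the two ends of any other arc, the numbers $\lfloor\log_qa_i\rfloor$ differ by at most one. So at most $D$ of the $q$ partitions separate its ends. Averaging over the partitions proves (ii). □

**Theorem 5.** *Let $D$ be fixed. Given $W\in T_D(n)$ and $0<\varepsilon\le1/2$, a deterministic algorithm finds a tour with relative error at most $\varepsilon$ in $f(\varepsilon)\,n$ operations, where*
$$f(\varepsilon)=2^{2^{2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}}}.$$

**Proof:** Put $q=\lceil C/\varepsilon\rceil$, where $C$ is a sufficiently large constant, and $k=q^{qD+1}$. If $n<q$, try all tours. Otherwise $\mu(V)\ge(1-1/q)\,\mathrm{opt}$, as we may delete the lightest arc of an optimal tour.

For each partition of Lemma 4, apply Theorem 3 to all its parts and unite the packings. By (i), the errors in one partition add up to $O(\mu(V)/q)$. By (ii), the best of the $q$ packings has weight at least $(1-O(1/q))\,\mathrm{opt}$. Extend it to a tour. □

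**Corollary 6.** *Let $D$ be fixed.*

*(a) For $W\in T_D(n)$, a tour with relative error $o(1)$ as $n\to\infty$ can be found in $n^{1+o(1)}$ operations.*

*(b) Fix $\beta\ge1$ and $\varepsilon>0$. If all arc weights of $W\in T_D(n)$ lie in $[1,\beta]$, then a tour of at most $1+\varepsilon$ times the minimum weight can be found in a number of operations linear in $n$.*

**Proof:** For (a), take $\varepsilon=(\log\log\log n)^{-1/2}$ when $n$ is large. For (b), apply Theorem 5 to the arc weights $\beta-t(d)$, with error $\min\{1/2,\varepsilon/\beta\}$. The absolute error is at most $\varepsilon n$, and every tour has original weight at least $n$. □

## 4. Matrices from $TM(n)$

*Quasi-polynomial time* means time $2^{(\log N)^{O(1)}}$ on inputs of size $N$.

**Theorem 7.** *There is a constant $\varepsilon_0>0$ with the following property. If a polynomial algorithm solves the MTSP for $TM(n)$ with relative error at most $\varepsilon_0$, then every problem in NP can be solved in quasi-polynomial time.*

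The tridiagonal summand will restrict the salesman to a chosen set of cities. Any digraph can be described by differences on a sufficiently sparse set of integers. To obtain a constant relative error, however, we need a set of positive density. This requires a constraint problem of a special form.

A *shear* of $\{0,1\}^L$ is a map $\varphi(r)=r\oplus\delta(r)$ such that, for some set $I$ of coordinates, $\delta(r)$ vanishes outside $I$ and depends only on the coordinates of $r$ outside $I$. Every shear is an involution, and the identity is a shear.

We use four known results.

**(F1)** (The PCP theorem [1], in the form given in [10].) There are $\gamma_0>0$ and a polynomial reduction from satisfiability to formulas with three literals per clause and at most five occurrences per variable. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least a fraction $\gamma_0$ of the new clauses.

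**(F2)** (Beneš [4].) Any permutation of the vertices of the $s$-cube can be routed in $2s-1$ steps. In each step a packet stays or moves to a neighbour, and no two packets occupy a vertex at the same time. The routes can be found in time polynomial in $2^s$.

**(F3)** (Raz [22], in the form of [15, Theorem 4].) Suppose that two non-communicating players, each answering with $b$ bits, win a game with probability at most $1-\gamma$. Then they win all of $j$ independent copies played in parallel with probability at most $(1-\gamma^3/6000)^{j/(2b)}$.

**(F4)** (Ershov and Jaikin-Zapirain [9, Theorem 1.1].) The group generated by the elementary $3\times3$ matrices over a finitely generated associative ring with $1$ has Kazhdan's property (T).

The next lemma combines standard tools: routing (cf. [7]), the Hadamard tests of [1], and degree reduction [20] with expanders of the kind introduced in [17]. We have to check that every query is a shear.

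**Lemma 8.** *From a Boolean formula of size $N$ one can construct in quasi-polynomial time a number $L=(\log N)^{O(1)}$, a list of $O(1)$ shears $\varphi_i$ of $\{0,1\}^L$, and a system of constraints as follows. Each point $r\in\{0,1\}^L$ carries three Boolean variables and one constraint, which involves only variables at the points $\varphi_i(r)$. If the formula is satisfiable, so is the system. Otherwise every assignment violates $\Omega(2^L)$ constraints.*

**Proof:** *A game.* Apply (F1), and let $m$ be the number of clauses. We may assume that $m$ is large. Choose $s$ with $3m\le2^s<6m$. Place the variables at distinct vertices of the cube $\mathbb F_2^s$, and likewise the clauses. The incidence graph of variables and clauses is a union of five matchings. By (F2), we can join each variable to each of its clauses by a walk, so that every vertex lies on at most $10s$ walks.

A referee chooses $x\in\mathbb F_2^s$ uniformly. Using $\lceil\log_2(s+1)\rceil$ further random bits, he chooses $g$ among the zero vector and the unit vectors, each with probability at least $1/(2s+2)$. The first player receives $x$ and the second $x+g$. Each answers with one bit for every walk through his vertex. They win if all of the following hold:

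* the two answers agree on common walks;
* in the first answer, the walks of the variable placed at $x$, if any, have equal bits;
* in the first answer, the bits of the walks of the clause placed at $x$, if any, satisfy that clause.

For a satisfiable formula the players can always win. Conversely, suppose that they lose with probability $\gamma$. Call $x$ *bad* if they lose on $(x,g)$ for some $g$. At most $(2s+2)\gamma2^s$ vertices are bad. Along a walk without bad vertices the first player's bit is constant, because his bits at consecutive vertices $x,x'$ both equal the second player's bit at $x'$. His answers thus define an assignment violating $O(s^2\gamma m)$ clauses. So $\gamma=\Omega(s^{-2})$ for an unsatisfiable formula. By (F3), $O(s^7)$ parallel copies are then won with probability at most $1/2$.

In the repeated game the questions are $x$ and $x+g(\omega)$, where $x$ and $\omega$ are independent uniform bit strings. The answers have $\ell=s^{O(1)}$ bits, and for each $(x,\omega)$ they are checked by a circuit of size $s^{O(1)}$. Introduce an unknown for each gate. The winning condition then says that the two answers are the first $2\ell$ coordinates of a solution $y\in\mathbb F_2^p$ of a system
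$$\langle Q_i,\ y\otimes y\rangle=c_i\qquad(i\in[p]). \tag{4}$$
Here $p=s^{O(1)}$, and the matrices $Q_i$ and bits $c_i$ depend on $(x,\omega)$.

Let $h=s^{O(1)}$ be a multiple of $3$ that is at least $p^2$ and at least the lengths of $x$ and $\omega$. Put $H=\mathbb F_2^h$. Pad $x$ and $\omega$ with random bits, and $g(\omega)$ with zeros, so that all three lie in $H$. This gives the players only shared randomness, which does not help them. Identify $p\times p$ matrices with vectors of $H$ supported on the first $p^2$ coordinates.

*Mixing maps.* Write an element of $H$ as three blocks $z_1,z_2,z_3$ of length $h/3$. A *mixing map* adds $Ez_j$ to $z_i$, where $i\ne j$ and $E$ is the identity, the cyclic shift, or the projection onto the first coordinate. There are 18 such maps $\psi$.

These matrices $E$ generate the full matrix ring, so the mixing maps generate $SL_h(\mathbb F_2)$, which is transitive on $H\setminus\{0\}$. They are also the images of 18 fixed generators of the group in (F4) over the free ring on two letters. Property (T) therefore gives, uniformly in $h$ and for every $f:H\to\mathbb F_2$,
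$$\Pr_{z,z'}[f(z)\ne f(z')]\le O\Big(\sum_\psi\Pr_z[f(\psi z)\ne f(z)]\Big)+2^{1-h}. \tag{5}$$

*The constraints.* Put $L=5h$. A point $r=(x,\omega,u,v,z)\in H^5$ carries variables $F(r),A(r),B(r)$. Let $\bar u$ and $u'$ denote the first $p$ and the first $\ell$ coordinates of $u$, respectively, and define $\bar v$ likewise. Write
$$\partial(e)=F(x,\omega,u,v,z+e)+F(r).$$
The constraint at $r$ is the conjunction of the following conditions.

(a) $\partial(u)+\partial(v)=\partial(u+v)$.

(b) $\partial(\operatorname{diag}\bar u)\cdot\partial(\operatorname{diag}\bar v)=\partial(\bar u\otimes\bar v)$.

(c) $\partial\big(\sum_{i\le p}u_iQ_i\big)=\sum_{i\le p}u_ic_i$.

(d) $\partial(\operatorname{diag}(u',0,0))=A(r)$ and $\partial(\operatorname{diag}(0,u',0))=B(x+g(\omega),\omega,u,v,z)$. The three blocks here have lengths $\ell,\ell,p-2\ell$.

(e) $F(r)$ is unchanged when any mixing map is applied to one of $u,v$. The values $A(r)$ and $B(r)$ are unchanged when any mixing map is applied to one of $\omega,v,z$.

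All points occurring here are obtained from $r$ by a fixed list of $O(1)$ shears. Suppose that strategies $a(x),b(x)$ always win, and let $y=y(x,\omega)$ be the corresponding solutions of (4). Then $F=\langle y\otimes y,z\rangle$, $A=\langle a(x),u'\rangle$ and $B=\langle b(x),u'\rangle$ satisfy all the constraints.

Now let an assignment violate a fraction $\xi$ of the constraints. Apply (5) to the arguments listed in (e), one at a time. It follows that $F,A,B$ agree with some functions $F_{x,\omega}(z)$, $A_x(u)$, $B_x(u)$ outside a fraction $O(\xi+2^{-h})$ of the points. As shears are bijections, these functions violate (a)–(d) with probability $\xi'=O(\xi+2^{-h})$. Choose $a(x)\in\mathbb F_2^\ell$ so that $u\mapsto\langle a(x),u'\rangle$ is as close as possible to $A_x$. Choose $b(x)$ in the same way from $B_x$.

Consider a pair $(x,\omega)$ for which (a)–(d) fail with probability at most $0.01$. By (a), the fourth powers of the Fourier coefficients of $(-1)^{F_{x,\omega}}$ sum to at least $0.98$. Their squares sum to $1$, so some coefficient has absolute value at least $0.98$. Thus $F_{x,\omega}$ agrees with an affine function $\langle Y,z\rangle+c$ on at least a fraction $0.99$ of $H$. For each $e$, we get $\partial(e)=\langle Y,e\rangle$ with probability at least $0.98$ over $z$.

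Replace each $\partial(e)$ by $\langle Y,e\rangle$, and let $y$ be the diagonal of the matrix part of $Y$.

* Condition (b) still holds with probability more than $3/4$. A non-zero bilinear form is non-zero with probability at least $1/4$, so the matrix part of $Y$ is $y\otimes y$.
* Condition (c) holds with probability more than $1/2$, so $y$ solves (4).
* Condition (d) holds with probability more than $3/4$. Distinct linear functions differ on half of $H$, so $y$ begins with $a(x)$ and $b(x+g(\omega))$.

Hence the strategies $a,b$ win on $(x,\omega)$. By Markov's inequality they win with probability at least $1-100\xi'$. For an unsatisfiable formula this gives $\xi'\ge1/200$. As $h$ is large, $\xi=\Omega(1)$. □

**Lemma 9.** *From a Boolean formula one can construct in quasi-polynomial time integers $n'$ and $\theta$, a set $A\subseteq[n']$ with $|A|=\Omega(n')$, and a set $\Delta\subset\mathbb Z\setminus\{0\}$ with the following property. Let $\nu$ be the largest number of arcs in a packing in $A$ whose displacements all lie in $\Delta$. Then $\nu=\theta$ if the formula is satisfiable, and $\nu\le\theta-\Omega(n')$ otherwise.*

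**Proof:** *Step 1: independent sets.* Apply Lemma 8, and include the identity among the shears $\varphi_i(r)=r\oplus\delta_i(r)$. Following [11], form a graph $G_1$. For each variable take two adjacent vertices, one for each value. For each constraint take a clique whose vertices are the satisfying assignments of its variables. Join each such assignment to the values that contradict it.

The graph has bounded degree and no isolated vertex. There are $O(1)$ vertices at each point $r$, and every edge joins a vertex at some $r$ to a vertex at some $\varphi_i(r)$.

The vertices are partitioned into $4\cdot2^L$ cliques, and each variable occurs in $O(1)$ constraints. So an independent set missing $j$ of the cliques yields an assignment violating $O(j)$ constraints. The independence number $\alpha(G_1)$ is therefore $4\cdot2^L$ for a satisfiable formula, and smaller by $\Omega(2^L)$ otherwise.

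*Step 2: filling an interval.* Put $m=10L$. The greedy Gilbert–Varshamov construction gives vectors $v(r)\in\{-1,1\}^m$, $r\in\{0,1\}^L$, with
$$\langle v(r),v(r')\rangle\le m/2\qquad(r\ne r').$$
Inner products are now taken over the integers. Put $\kappa=L+2m$ and $M=10\kappa$.

Place the vertices at $r$ at the point $(r,0,0)\in\mathbb Z^L\times\mathbb Z^m\times\mathbb Z^m$. For each edge, fix $r$ and $i$ such that it leads from a vertex at $r$ to a vertex at $\varphi_i(r)$, and put $\delta=\delta_i(r)$. Subdivide the edge twice, placing the new vertices so that the three successive steps are
$$\big(\delta,\ v(\delta),\ 0\big),\qquad\big(-2(r\wedge\delta),\ 0,\ v(r)\big),\qquad\big(0,\ -v(\delta),\ -v(r)\big). \tag{6}$$
Here $\wedge$ is the coordinatewise product. The path ends at the correct point because $r+\delta-2(r\wedge\delta)=r\oplus\delta$. Subdividing an edge twice increases $\alpha$ by exactly one.

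Let $G_2$ be the disjoint union of translated copies of this graph, one for each vector in $\{4,\dots,M-5\}^\kappa$ whose first $L$ coordinates are even. There are
$$2^{-L}(M-8)^\kappa\ge2^{-L}M^\kappa/5$$
copies. So $G_2$ has $\Omega(M^\kappa)$ vertices. The number $\alpha(G_2)$ has a known value for a satisfiable formula, and is smaller by $\Omega(M^\kappa)$ otherwise.

For a point $P=(P^0,P^1,P^2)$, let $\bar P=P^0\bmod2$. The *kind* of a vertex of $G_2$ records whether it is an original vertex, or the first or second new vertex on an edge. In the latter cases it also records $i$. The point and kind of a vertex determine $r$, since $\bar P$ is $r$ or $\varphi_i(r)$. They therefore determine the copy as well. Hence each point holds $O(1)$ vertices.

The *position* of a vertex is the integer whose base-$M$ digits are the coordinates of its point $P$. Its *label* consists of its kind and, for every $i$, the two residues
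$$\Big\lfloor\frac4m\big\langle v(\delta_i(\bar P)),P^1\big\rangle\Big\rfloor\bmod9,\qquad\Big\lfloor\frac4m\big\langle v(\varphi_i(\bar P)),P^2\big\rangle\Big\rfloor\bmod9. \tag{7}$$
There are $O(1)$ labels. This use of inner products with code words is adapted from the construction of Ruzsa–Szemerédi graphs in [12].

Say that an ordered pair $(a,b)$ *resembles* $(a',b')$ if $a,a'$ have equal labels, $b,b'$ have equal labels, and the two pairs have the same difference of positions. We claim that *each vertex belongs to $O(1)$ pairs that resemble edges.*

Let $(a,b)$ resemble an edge $(a',b')$. Reversing both pairs if necessary, assume that $(a',b')$ makes one of the steps (6), built from $r$, $i$ and $\delta=\delta_i(r)$. Call this step $\sigma$. Coordinates of vertices lie between $3$ and $M-3$, and those of $\sigma$ between $-2$ and $2$. By uniqueness of base-$M$ expansions, the points of $a$ and $b$ also differ by $\sigma$.

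Suppose that $\sigma$ is a first step. As $\varphi_i$ is a shear, $\delta_i(\bar P)$ has the same value $\delta^*$ at $a$ and at $b$. From $a$ to $b$, the first integer part in (7) changes by $4$ if $\delta^*=\delta$, and by an integer between $-4$ and $2$ otherwise. These cases are distinct modulo $9$. For $(a',b')$ the change is $4$. Hence $\delta=\delta^*$.

Suppose that $\sigma$ is a second or third step. Then $\varphi_i(\bar P)$ has the same value $r^*$ at $a$ and at $b$, while at $a'$ and $b'$ its value is $r$. The same argument applies to the second residue in (7), with the signs reversed for a third step. It gives $r=r^*$.

In every case, $\sigma$ is determined by $i$, the number of the step, and either one of $a,b$. This proves the claim.

*Step 3: packings.* Form a digraph $G_3$. For each edge $ab$ of $G_2$, take two nodes $[a,b]$ and $[b,a]$. Let a vertex $a$ have neighbours $b_1,\dots,b_d$, and write $p_j=[a,b_j]$, $q_j=[b_j,a]$. Add new nodes $s_j,t_j$ for $j<d$, and give $a$ the following sequence of $4d-3$ arcs:
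$$(p_1,q_1),\ (s_1,q_1),\ (s_1,t_1),\ (p_2,t_1),\ (p_2,q_2),\ (s_2,q_2),\ \dots,\ (p_d,q_d).$$

Two arcs of $G_3$ have a common tail or a common head exactly when they are consecutive in one sequence. Each $s_j$ is a source and each $t_j$ is a sink. So the only directed cycles are the 2-cycles on the pairs $[a,b],[b,a]$.

A packing contains at most $2d-2$ arcs of $a$, unless it contains precisely the $2d-1$ odd-numbered ones. The vertices for which the latter happens are independent, because a packing has no 2-cycle. Conversely, take the odd-numbered arcs for the vertices of an independent set and the even-numbered arcs for all other vertices. This gives a packing. So the largest packing in $G_3$ has
$$\alpha(G_2)+\sum_a(2\deg a-2)$$
arcs. Let $\theta$ be the value of this expression in the satisfiable case.

*Step 4: differences.* Give the nodes $p_j,s_j,t_j$ of $a$ the position and label of $a$. Let $\Gamma$ be the graph joining two distinct nodes if they have the same position, or if in some order they resemble an arc of $G_3$. By the claim, $\Gamma$ has bounded degree. Colour the nodes greedily with $O(1)$ colours so that nodes at distance one or two in $\Gamma$ have different colours.

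For each node $a$, encode its label, its colour and the set of colours of its out-neighbours by a number $\lambda(a)\in[c]$, where $c=O(1)$. Put
$$\iota(a)=2^{c+1}\cdot\operatorname{position}(a)+2^{\lambda(a)},\qquad n'=2^{c+2}M^\kappa.$$
The map $\iota$ is injective. Let $A$ be its image, and let $\Delta$ be the set of the numbers $\iota(b')-\iota(a')$ over all arcs $(a',b')$ of $G_3$. It remains to show that $\iota(b)-\iota(a)\in\Delta$ only if $(a,b)$ is an arc.

Let $\iota(b)-\iota(a)=\iota(b')-\iota(a')$ for an arc $(a',b')$. Then the differences of positions agree, and
$$2^{\lambda(b)}-2^{\lambda(a)}=2^{\lambda(b')}-2^{\lambda(a')}\ne0.$$
This forces $\lambda(a)=\lambda(a')$ and $\lambda(b)=\lambda(b')$. So $(a,b)$ resembles an arc, and $a$ has an out-neighbour $b''$ with the colour of $b$. Both $b$ and $b''$ are adjacent to $a$ in $\Gamma$. Hence $b=b''$. □

**Proof of Theorem 7:** Apply Lemma 9, and number $n=7n'+4$ cities from $3$ to $7n'+6$. The matrix will be symmetric, so we speak of edges. Let $\Phi$ consist of all edges $\{j,j+1\}$ except
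$$\{7a-1,\,7a\}\quad\text{and}\quad\{7a+2,\,7a+3\},\qquad a\in A.$$
Give weight $3$ to the edges of $\Phi$. Give weight $1$ to all edges of length $|7d-2|$ with $d\in\Delta$; these lengths are at least $5$. All other edges have weight $0$. The matrix belongs to $TM(n)$.

The set $\Phi$ divides the cities into paths, each with at least three cities. These are the paths from $7a$ to $7a+2$ for $a\in A$, together with paths whose ends are congruent to $3$ and $6$ modulo $7$. Among the residues $0,2,3,6$, only $0$ and $2$ differ by $\pm2$ modulo $7$. Hence the edges of weight $1$ between ends of these paths are exactly the edges $\{7a+2,\,7b\}$ with $a,b\in A$ and $b-a\in\Delta$. It follows that the heaviest union of disjoint paths containing $\Phi$ has weight $3|\Phi|+\nu$.

Take an optimal tour and delete an edge outside $\Phi$, losing at most $1$. Then insert the missing edges of $\Phi$ one by one. After each insertion we restore a union of disjoint paths by deleting at most three edges outside $\Phi$: one at each end of the new edge, and one on a cycle. The weight does not decrease. Therefore
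$$3|\Phi|+\nu\le\mathrm{opt}\le3|\Phi|+\nu+1.$$

The gap in Lemma 9 is $\Omega(n)$, while $\mathrm{opt}\le3n$. So, for a sufficiently small constant $\varepsilon_0$, a tour with relative error at most $\varepsilon_0$ tells us whether the formula is satisfiable. The construction takes quasi-polynomial time, and so does a polynomial algorithm applied to its output. □

Under the same complexity assumption, Lemma 9 also shows that the full grid in Theorem 5 cannot be replaced by an arbitrary subset of positive density, even for $D=1$ and weights $0,1$.
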